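# The Optimal Size of a Distributed Dense Associative Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A Dense Associative Memory is distributed when all of its patterns are added into one weight vector of fixed length. We determine how long this vector must be. Suppose that the network has to store any $K$ high-dimensional patterns at mutual distance at least $1$, and that energy descent has to move toward a pattern from anywhere within distance $r<1/2$ of it. The optimal number of weights is
$$K^{\alpha(r)+o(1)},\qquad \alpha(r)=\frac{\pi}{\arccos\frac{r^2}{1-r^2}}.$$
The lower bound holds for every feature map and extends to nonlinear adaptive readouts. The upper bound uses Fourier features for a new separation function, which attracts at short range and repels at intermediate range. As $r\to1/2$ the exponent tends to $2.552$, whereas Gaussian random features need exponent at least $3.707$. Random write gains and one quadratic hidden layer reduce the optimal exponent to exactly $\alpha(r)/2<1.277$.

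## 1 Introduction

The Hopfield network [1] learns a pattern by adding it to synapses that already exist. Dense Associative Memories (DenseAMs) [2–4] hold many more patterns, but in their usual form they keep a separate copy of each. Hoover, Chau, Strobelt, Ram and Krotov [5] asked how the two properties can be combined. Their network, DrDAM, stores patterns $\xi^1,\dots,\xi^K\in\mathbb R^D$ in the vector
$$T=\sum_\mu\varphi(\xi^\mu)\in\mathbb R^Y,$$
where $\varphi$ consists of random Fourier features of the Gaussian kernel [6]. From a uniform approximation of that kernel, they bound the distance between the trajectories of DrDAM and those of an ordinary DenseAM, for all pattern sets at once.

This leaves the cost of the distributed representation unknown. An ordinary DenseAM at low temperature uses $KD$ numbers and gives each pattern a basin of nearly half the minimum separation. *How many weights does a distributed memory need for basins of a given radius, and which features attain the minimum?*

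**Contributions:**

- We construct a distributed DenseAM with exponent $\alpha(r)$ (Theorem 1).
- We prove that no feature map does better, even with an arbitrary nonlinear decoder that makes a few adaptive rounds of reads (Theorem 2).
- We show that random write gains halve the exponent, again with a matching lower bound (Theorem 3).
- We prove that Gaussian random features are polynomially suboptimal at every radius and temperature (Proposition 1).

Capacity results for DenseAMs [2–4,7] count patterns against neurons. Recent work on finite feature maps [10–12] counts weights, but mainly for queries equal to a stored key. The exponent $\alpha(0)=2$ agrees with the known bounds for incoherent matrices and deterministic point queries [13,14]. In compressive clustering, about $K^2D$ Fourier moments determine $K$ separated points [8], provided that the decoder fits the whole sketch. Local ascent on such a sketch is studied in [9].

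Several of our tools have earlier sources. Chebyshev amplification of a distance gap is due to Valiant [15] and was developed in [16]. Random features for signed spectral measures appear in [17], and products of randomly signed sums in [18]. Our rank bound is a complex-analytic counterpart of the noise-stability argument for locality-sensitive hashing [19]. Bounded analytic functions play a similar role in population recovery [20]. We also use barycentric spanners [21].

We know of no earlier result that determines the optimal exponent at any positive basin radius.

## 2 Technical background

Fix $r\in(0,1/2)$, and let $\mathcal X\subset\mathbb R^D$ be the ball of radius $\Lambda\ge2$ about the origin. A *pattern set* $\Xi$ consists of at most $K$ points of $\mathcal X$ at mutual distance at least $1$. A distributed DenseAM has weights and energy
$$T=\sum_\mu a_\mu\varphi(\xi^\mu)\in\mathbb R^Y,\qquad E(x)=-Q\big(\langle T,\psi(x)\rangle\big).\tag{1}$$
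The write map $\varphi$ is any Borel function, the read map $\psi$ is any differentiable function, and $Q'>0$. The *gains* $a_\mu$ equal $1$ unless stated otherwise.

We say that $E$ has **$r$-basins** at $\Xi$, with accuracy $\delta$ and alignment $\gamma\ge0$, if
$$\langle-\nabla E(x),\xi-x\rangle>\gamma\,\|\nabla E(x)\|\,\|\xi-x\|\quad\text{whenever }\xi\in\Xi,\ \ \delta\le\|x-\xi\|\le r.\tag{2}$$
Gradient flow then decreases the distance to $\xi$ until it is at most $\delta$.

Positive alignment also gives fast retrieval in discrete time. Let $0<\gamma\le1/2$ and $r_j=r(1-\gamma^2/4)^{j/2}$, and take steps of length $\gamma r_j/2$ along $-\nabla E$. While $r_j\ge2\delta$, a distance of at most $r_j$ becomes a distance of at most $r_{j+1}$. If the distance is at least $r_j/2$, this follows by expanding the square. Otherwise it follows from the triangle inequality.

### 2.1 General decoders

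A *query* for $\xi$ is a point $x$ with $r/2\le\|x-\xi\|\le r$. An *$(R,L)$-decoder* receives $x$ and works in $R$ rounds. In each round it chooses $L$ linear functionals, as an arbitrary function of $x$ and of the earlier answers, and learns their exact values on $T$. It then outputs a direction $v$. It *makes progress* if $\langle v,\xi-x\rangle>0$.

Progress is a weak requirement: any point $x+v$ that is closer to $\xi$ than $x$ provides it. For example, $R$ steps of gradient descent on (1), with any $Q$ and any step sizes, form an $(R,D+1)$-decoder.

Throughout, $\varepsilon\in(0,1)$ is fixed, the constants $C,c>0$ depend only on $r$ and $\varepsilon$, and $K\ge C$. The lower bounds assume
$$D\ge C\log K,\qquad \Lambda\ge C\sqrt{\log K}.\tag{A}$$

## 3 Optimal distributed representations

Let $x$ lie within distance $r$ of $\xi$. Any other pattern closer to $x$ than $\sqrt{1-r^2}$ lies behind $x$, relative to the direction of $\xi$. If that pattern repels $x$, it helps retrieval. The separation function therefore needs to be small only at squared distances above $1-r^2$.

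For a small $\eta>0$ and an integer $n$ of order $\log K$, put $s=1-r^2-\eta$ and define two functions of the squared distance $d$:
$$h(d)=\frac{\cosh\big(n\arccos(d/s)\big)}{(1+d)^3},\qquad k(d)=\big(\tfrac14-d\big)h(d).\tag{3}$$
The numerator of $h$ is exponentially large in $n$ for $d<s$ and oscillates in $[-1,1]$ for $d\ge s$. Lemma 1 shows that each $f\in\{h,k\}$ is a signed mixture of Gaussians, $f(d)=\mathbb E[w_f(t)e^{-td}]$, where $t$ is exponential with rate $s/n$.

**Algorithm 1.**

1. *Features.* For $i=1,\dots,M$, draw $t_i\sim\mathrm{Exp}(s/n)$ and $\omega_i\sim\mathcal N(0,2t_iI_D)$. Set $Y=2M$.
2. *Write.* Use $\varphi(\xi)=\big(\cos\langle\omega_i,\xi\rangle,\sin\langle\omega_i,\xi\rangle\big)_{i\le M}$.
3. *Read.* Obtain $\psi_f(x)$ by multiplying the $i$th pair of $\varphi(x)$ by $w_f(t_i)/M$. Descend $E(x)=-\langle T,\psi_k(x)\rangle$.

**Theorem 1.** *There is a choice of parameters with*
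$$Y\le K^{\alpha(r)+\varepsilon}D\log(D\Lambda)$$
*for which the following holds with probability at least $1/2$ over the features. For every pattern set and all gains in $[1/2,1]$, the energy has $r$-basins with accuracy $K^{-c}$ and alignment $c$.*

One draw of the features thus serves all pattern sets, and retrieval takes $O(\log K)$ steps.

**Theorem 2.** *Assume (A).*

*(a) If an energy of the form (1) has $r$-basins at every pattern set, with unit gains, accuracy $r/2$ and alignment $0$, then*
$$Y\ge K^{\alpha(r)-\varepsilon}.$$

*(b) Let $0<\tau\le1$. If an $(R,L)$-decoder makes progress for every pattern set, all gains in $[1-\tau,1]$ and every query, then*
$$Y\ge\Big[K\Big(\frac{\tau}{16RL}\Big)^{R+3}\Big]^{\alpha(r)-\varepsilon}.$$

Part (b) needs some tolerance in the gains, since otherwise one real weight could encode the whole pattern set. When $L$ and $1/\tau$ are polylogarithmic in $K$, it gives the full exponent for any $R=o(\log K/\log\log K)$.

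**Corollary 1.** *Let $\log K\ll D\le K^{o(1)}$ and $\sqrt{\log K}\ll\Lambda\le K$. The smallest distributed DenseAM with $r$-basins of accuracy $r/2$ at every pattern set has $K^{\alpha(r)+o(1)}$ weights.*

The lower bound has two parts. An adversary first shows that some read must respond about $K$ times more strongly to a near pattern than to far ones. We then view the mean squared response as an analytic function of the squared distance. It is at most about $1$ on the ray $[1-r^2,\infty)$ and at most about $Y$ in the right half-plane. In the half-plane slit along that ray, the imaginary axis has harmonic measure $2/\alpha(r)$ as seen from $r^2$. This gives $K^2\lesssim Y^{2/\alpha(r)}$.

### 3.1 Random gains and a hidden layer

Now keep $J$ weight vectors, or *channels*, $T_j=\sum_\mu a_{j\mu}\varphi(\xi^\mu)$. The gains are independent standard Gaussians, drawn at write time and then forgotten. Consider the energy
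$$E(x)=-\frac1J\sum_{j=1}^J\langle T_j,\psi_h(x)\rangle\,\langle T_j,\psi_k(x)\rangle.\tag{4}$$

**Theorem 3.** *(a) There are fixed features, with*
$$J\le K^\varepsilon D\log(D\Lambda),\qquad Y\le K^{\alpha(r)/2+\varepsilon}D\log(D\Lambda),$$
*such that the following holds for each pattern set. With probability at least $1-e^{-K^c}$ over the gains, (4) has $r$-basins with accuracy $K^{-c}$ and alignment $c$.*

*(b) Assume (A) and fix any $\varphi$. Suppose that a decoder chooses $L$ linear functionals as a function of $x$, evaluates them on all $J$ channels, and makes progress with probability at least $3/4$ for each pattern set and query. Then*
$$Y\ge\Big(\frac{K}{10^8JL^5}\Big)^{\alpha(r)/2-\varepsilon}.$$

The gradient of (4) uses $L=2(D+1)$ functionals. In the regime of Corollary 1, with $J,L=K^{o(1)}$, the optimal total size is therefore $K^{\alpha(r)/2+o(1)}$. All proofs are in Appendix B.

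## 4 Comparison with Gaussian random features

The SinCos features of [5] have $\psi=\varphi$ and independent frequencies $\omega_i\sim\mathcal N(0,\beta I_D)$, where $\beta$ is the inverse temperature.

**Proposition 1.** *Assume (A), and let $\beta>0$ be arbitrary. If, with probability at least $1/2$, these features give $r$-basins of accuracy $r/2$ at every pattern set, then*
$$Y\ge K^{\alpha_G(r)-\varepsilon},\qquad \alpha_G(r)=2+\frac{2r^2}{1-\sqrt2\,r}.$$

| Radius $r$ | 0.1 | 0.2 | 0.3 | 0.4 | $\to0.5$ |
|---|---|---|---|---|---|
| Gaussian features, lower bound $\alpha_G$ | 2.023 | 2.112 | 2.313 | 2.737 | 3.707 |
| Optimal features, $\alpha$ | 2.013 | 2.055 | 2.135 | 2.278 | 2.552 |
| Optimal with random gains, $\alpha/2$ | 1.006 | 1.027 | 1.067 | 1.139 | 1.276 |

**Observation 1: Gaussian features lose at every radius.** The inequality $\frac2\pi\arcsin y\le y$ gives $\alpha(r)\le2+2r^2/(1-2r^2)<\alpha_G(r)$.

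**Observation 2: These guarantees exclude compression.** Since $\alpha(r)/2>1$, both optimal networks are polynomially larger than the list of patterns when $D=K^{o(1)}$.

## 5 Conclusion

The size of a distributed DenseAM is governed by the exponent $\alpha(r)$, which is determined by a harmonic measure. Fourier features attain it once their frequencies and read coefficients are chosen for the separation function (3). Random gains and a quadratic hidden layer halve it. It remains open whether long trajectories, which may first move away from the pattern, can lower it further.

## A Limitations

The results are asymptotic, and we report no experiments. The lower bounds concern worst-case patterns in a domain that is large compared with their separation, so random or structured patterns may be cheaper. Theorem 2 covers monotone retrieval of any length, but covers arbitrary retrieval only for a limited number of rounds. In Theorem 3(b), the patterns may depend on the features but not on the gains. If the features are also drawn independently of the patterns, we prove only the upper bound.

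## B Detailed Proofs and Discussions

We fix $\eta>0$ sufficiently small in terms of $r$ and $\varepsilon$. Two standard facts are used repeatedly.

- **Bernstein's inequality** [22]. An average of $M$ i.i.d. variables of subexponential norm at most $\sigma$ deviates from its mean by more than $y\le\sigma$ with probability at most $2e^{-cMy^2/\sigma^2}$.
- **Spanners** [21]. A bounded subset of a finite-dimensional space contains a basis of its span in which all its elements have coordinates in $[-2,2]$. Any basis whose determinant is at least half the supremum, in absolute value, has this property.

### B.1 Details for Theorem 1

Write $\hat f(x-\xi)=\langle\varphi(\xi),\psi_f(x)\rangle$.

**Lemma 1.** *For $f\in\{h,k\}$ there is a real function $w_f$, with $|w_f|\le A:=Cne^{\pi n/2}$, such that $f(d)=\mathbb E[w_f(t)e^{-td}]$ for $d\ge0$. Let $M=\lceil Cn^4e^{\pi n}D\log(D\Lambda)\rceil$. With probability at least $1/2$, for both $f$ and all $\|v\|\le3\Lambda$,*
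$$|\hat f(v)-f(\|v\|^2)|\le1,\qquad\|\nabla\hat f(v)-\nabla_v f(\|v\|^2)\|\le1,$$
*and $\hat f$ and its first two derivatives are bounded by $CAnD$.*

*Proof.* The cosine maps the strip $|\operatorname{Re}\theta|<\pi$ onto $\mathbb C\setminus(-\infty,-1]$, with fibers $\{\pm\theta\}$. Since $\cosh(n\theta)$ is even, $\cosh(n\arccos z)$ is analytic on this slit plane.

If $\operatorname{Re}\cos(a+ib)=\cos a\cosh b\ge-1/n$, then $\cos a\ge-1/n$, so $|a|\le\frac\pi2+\frac\pi{2n}$. With $\lambda=s/n$, it follows that
$$|f(z)|\le Ce^{\pi n/2}|1+z|^{-2}\qquad(\operatorname{Re}z\ge-\lambda).$$
Define
$$w_f(t)=\frac1{2\pi\lambda}\int_{\mathbb R}f(-\lambda+iy)e^{iyt}\,dy.$$
This function is real and bounded by $A$. By Fubini's theorem and Cauchy's formula,
$$\int_0^\infty\lambda e^{-\lambda t}w_f(t)e^{-td}\,dt=\frac1{2\pi}\int_{\mathbb R}\frac{f(-\lambda+iy)}{d+\lambda-iy}\,dy=f(d).$$
Since $\mathbb E[\cos\langle\omega,v\rangle\mid t]=e^{-t\|v\|^2}$, we have $\mathbb E\hat f(v)=f(\|v\|^2)$.

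For a unit vector $u$, the variable $\langle\omega,u\rangle$ is Laplace with scale $\lambda^{-1/2}$. The summands of $\hat f(v)$ and $\langle\nabla\hat f(v),u\rangle$ therefore have subexponential norm at most $CA\sqrt n$. Each average deviates by more than $1/4$ with probability at most $2e^{-cM/(A^2n)}$.

As $\mathbb E\|\omega\|^2=2D/\lambda$, Markov's inequality gives the derivative bounds with probability at least $3/4$. The same bounds hold for the means. Now take a union bound over a $c/(AnD)$-net for $v$ and a $1/2$-net for $u$. The logarithm of the number of pairs is at most $CnD\log(D\Lambda)$, so the stated $M$ suffices. ∎

We next record the shape of $h$. For $0\le d\le s$, write $d=s\cos\theta$. Then $h>0$ and
$$-\frac{h'}{h}=\frac{n\tanh(n\theta)}{s\sin\theta}+\frac3{1+d}\in\Big[\frac n2,\;Cn^2\Big],\tag{5}$$
because $\frac12\sin\theta\le\tanh(n\theta)\le\frac\pi2n\sin\theta$. For $d\ge s$, write $d=s\cosh\theta$. Then $h=\cos(n\theta)/(1+d)^3$, so
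$$|h|\le(1+d)^{-3},\qquad|h'|\le Cn^2(1+d)^{-3}.\tag{6}$$
Finally, $h(r^2)\ge e^{n\theta_0}/4$, where $\theta_0=\arccos(r^2/s)$. Note that $\pi/\theta_0\to\alpha(r)$ as $\eta\to0$.

**Lemma 2.** *Let $p\in\{1,2\}$, $k_p(d)=(\frac14-d)h(d)^p$, $n\ge C$ and $a_\mu\in[1/2,1]$. Let $\xi\in\Xi$ and $0<\varrho=\|x-\xi\|\le r$. Put $d_\mu=\|x-\xi^\mu\|^2$ and*
$$F_0=\sum_{d_\mu\le s}a_\mu\nabla_xk_p(d_\mu),\qquad W=\sum_{d_\mu\le s}h(d_\mu)^p\ \ge\ h(r^2)^p.$$
*If $\|F-F_0\|\le\eta\varrho W/2$, then $\langle F,\xi-x\rangle>\frac\eta3\|F\|\varrho$.*

*Proof.* On $[0,s]$ we have
$$-k_p'=h^p\Big[1+p\big(\tfrac14-d\big)\big(-h'/h\big)\Big].$$
By (5), this is at least $h^p$ on $[0,r^2]$. For large $n$ it is at most $-h^p$ on $[(1-r)^2,s]$, since $(1-r)^2>1/4$.

The $\mu$th term of $F_0$ is $-2a_\mu k_p'(d_\mu)(\xi^\mu-x)$, so its norm is at least $\varrho\,h(d_\mu)^p$. The term of $\xi$ is a positive multiple of $u=(\xi-x)/\varrho$. Every other term is a positive multiple of $x-\xi^\mu$, and
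$$\langle x-\xi^\mu,\xi-x\rangle=\tfrac12\big(\|\xi-\xi^\mu\|^2-d_\mu-\varrho^2\big)\ge\eta/2.$$
Since $\varrho\sqrt{d_\mu}\le1/2$, every term has cosine at least $\eta$ with $u$. Summing gives $\langle F_0,u\rangle\ge\eta\|F_0\|$ and $\langle F_0,u\rangle\ge\eta\varrho W$. Hence
$$\langle F,u\rangle\ge\tfrac12\langle F_0,u\rangle>0,\qquad\|F\|\le\big(\tfrac1\eta+\tfrac12\big)\langle F_0,u\rangle.\qquad∎$$

*Proof of Theorem 1.* Take $n=\lceil(1+2\eta)\log K/\theta_0\rceil$ and features as in Lemma 1. Apply Lemma 2 with $p=1$ and $F=-\nabla E(x)$.

By (6), each pattern with $d_\mu>s$ contributes at most $Cn^2$ to the exact force. The feature error is at most $1$ per pattern. Thus $\|F-F_0\|\le Cn^2K$. For $\varrho\ge K^{-\eta}$ we have $\eta\varrho W/2\ge\eta K^{1+\eta}/8$, which is larger. This proves (2). Finally,
$$Y\le Cn^4K^{(1+2\eta)\pi/\theta_0}D\log(D\Lambda),$$
which is within the stated bound for small $\eta$. ∎

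### B.2 Details for Theorem 2

We may assume $Y\le K^3$. Put $\zeta=K^{-8}$. All patterns and queries will lie in a fixed subspace $\mathbb R^N$, where $N=\lceil C_0\log K\rceil$ and $C_0$ is large. Extend $\varphi$ by zero outside $\mathcal X$.

Let $P=10^4N$ and $\nu=\mathcal N(0,10^4I_N)$. For independent $x\sim\nu$ and $z\sim\mathcal N(0,I_N)$, define
$$\xi_t=e^{-t/(2P)}x+100\sqrt{1-e^{-t/P}}\;z,\qquad0<t\le\infty.$$
Each $\xi_t$ has law $\nu$. Call $x$ *typical* if $\|x\|\le2\sqrt P$. By (A), we may assume $\Lambda\ge4\sqrt P$. Set
$$t_0=r^2-\eta,\qquad t_1=1-r^2+3\eta,\qquad\chi=\tfrac2\pi\arccos(t_0/t_1).$$
Then $2/\chi\to\alpha(r)$ as $\eta\to0$.

For typical $x$, define the set of far points
$$Z_0=\{\xi\in\mathcal X\cap\mathbb R^N:\ \|\xi-x\|^2\ge1-r^2+2\eta,\ \|\varphi(\xi)\|\le M_x\}.$$
Here $M_x$ is chosen so that $\Pr(\|\varphi(\xi_t)\|>M_x\mid x)\le\zeta/2$ for all $t\in[t_1,\infty]$. This is possible because these conditional laws form a compact family in total variation.

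**Lemma 3.** *Condition on a typical $x$, and let $B\subset Z_0$ have at most $K$ points.*

1. *For each $t\in[t_1,\infty]$, with probability at least $1-\zeta$, we have $\xi_t\in Z_0$ and $\operatorname{dist}(\xi_t,B)\ge1$.*
2. *With probability at least $1-\zeta$, we have $\xi_{t_0}\in\mathcal X$, $\operatorname{dist}(\xi_{t_0},B)\ge1$, and $x$ is a query for $\xi_{t_0}$.*
3. *For every $v$, $\Pr(\langle v,\xi_{t_0}-x\rangle>0)\le0.51$.*

*Proof.* The vector $\xi_t-x$ is Gaussian. Its mean has norm at most $t/\sqrt P$, and its covariance is $\sigma_t^2I_N$ with $N\sigma_t^2=P(1-e^{-t/P})$.

For $t\in[t_0,3]$ and any point $b$, Gaussian concentration shows that $\|\xi_t-b\|^2$ is within a factor $1\pm\eta/2$ of $\|x-b\|^2+t$, except with probability $e^{-cN}$. Apply this to $b=x$ and to each $b\in B$. In the latter case, $\|x-b\|^2+t\ge1+\eta$.

For $t\ge3$ we have $N\sigma_t^2\ge2$. Any ball of radius $1$ then has probability at most $\Pr(\sigma_t\|z\|\le1)\le e^{-cN}$. Apply this to the balls about the same points.

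Also, $\xi_t\in\mathcal X$ unless $\|z\|>2\sqrt N$. A union bound proves the first two claims when $C_0$ is large. The third holds because the mean of $\xi_{t_0}-x$ has norm at most $\sigma_{t_0}/100$. ∎

The next lemma produces the exponent. We write $\operatorname{aconv}S$ for the convex hull of $S\cup-S$.

**Lemma 4.** *Let $\Gamma>0$. Suppose that for every typical $x$ there are a linear map $\Psi:\mathbb R^Y\to\mathbb R^\ell$ and a Borel set $Z\subset Z_0$ such that*
$$\Pr(\xi_t\notin Z\mid x)\le\zeta\quad\text{for all }t\in[t_1,\infty],$$
$$\Pr\big(\Psi\varphi(\xi_{t_0})\in\Gamma\operatorname{aconv}\Psi\varphi(Z)\mid x\big)<3/4.$$
*Then $Y^\chi\ge\Gamma^2/(4000\,\ell^3)$.*

*Proof.* Let $V$ be the span of the coordinate functions of $\varphi$, and put $H=\Gamma/(2\ell)$.

*Step 1: test functions.* Fix a typical $x$. Choose a spanner of $\Psi\varphi(Z)$ and complete it to a basis of $\mathbb R^\ell$. For a spanner element, let $g_i(\xi)$ be half the corresponding coordinate of $\Psi\varphi(\xi)$. For each other basis element, let $g_i$ be a large multiple of the corresponding coordinate. Then $g_i\in V$ and $|g_i|\le1$ on $Z$.

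If $\Psi\varphi(\xi)\notin\Gamma\operatorname{aconv}\Psi\varphi(Z)$, then either a spanner coordinate exceeds $2H$ in absolute value or another coordinate is nonzero. Taking the multiple large enough, we obtain
$$\Pr(|g_i(\xi_t)|>1\mid x)\le\zeta\ \ (t_1\le t\le\infty),\qquad\Pr\big(\max_i|g_i(\xi_{t_0})|\ge H\mid x\big)\ge\tfrac14.\tag{7}$$

*Step 2: removing outliers.* Taking $t=\infty$ shows that, for every typical $x$, the functions $g_i$ belong to
$$\mathcal G=\{g\in V:\nu(|g|>1)\le\zeta\}.$$
Let $G=\{\xi:\sup_{g\in\mathcal G}|g(\xi)|\le2Y\}$. This set is Borel, since the supremum can be taken over a countable dense subset.

We claim that $\nu(G)\ge1-Y\zeta$. A bounded part of $\mathcal G$ has a spanner with at most $Y$ elements. Outside a set of measure $Y\zeta$, all these elements are bounded by $1$, so the whole part is bounded by $2Y$. Letting the bounded parts increase to $\mathcal G$ proves the claim.

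Let $e=(e_1,\dots,e_{Y'})$, with $Y'\le Y$, be an $L^2(\nu)$-orthonormal basis of the span of $\{g\mathbf 1_G:g\in\mathcal G\}$. These functions are bounded. Write $g_i\mathbf 1_G=\langle c_i(x),e\rangle$. This holds $\nu$-almost everywhere, which suffices because the conditional laws of $\xi_t$ have densities. By (7),
$$\mathbb E\big[\langle c_i,e(\xi_t)\rangle^2\mid x\big]\le1+4Y^2\zeta\le2\qquad(t_1\le t\le\infty),\tag{8}$$
$$\Pr\big(\xi_{t_0}\notin G\ \text{ or }\ \max_i|\langle c_i,e(\xi_{t_0})\rangle|\ge H\mid x\big)\ge\tfrac14.\tag{9}$$
The case $t=\infty$ gives $\|c_i\|^2\le2$.

The tuples $(x,c_1,\dots,c_\ell)$ with $x$ typical that satisfy (8) and (9) form a compact set. Indeed, the left side of (8) is continuous and that of (9) is upper semicontinuous. We may therefore choose the $c_i(x)$ to be Borel in $x$. Set them to zero for atypical $x$.

*Step 3: an analytic function.* Define
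$$\mathsf A(x)=\sum_ic_i(x)c_i(x)^\top,\qquad\mathsf B(\xi)=e(\xi)e(\xi)^\top\,\mathbf 1\{\|e(\xi)\|^2\le100Y\},$$
and $U(t)=\mathbb E\langle\mathsf A(x),\mathsf B(\xi_t)\rangle$. The Frobenius norms of $\mathsf A$ and $\mathsf B$ are at most $2\ell$ and $100Y$. Expand both in the orthonormal Hermite basis of $L^2(\nu)$. Mehler's formula gives
$$U(t)=\sum_{\mathbf j\in\mathbb N^N}e^{-t|\mathbf j|/(2P)}\langle\widehat{\mathsf A}_{\mathbf j},\widehat{\mathsf B}_{\mathbf j}\rangle.$$
By Cauchy–Schwarz and Parseval, the coefficients have absolute sum at most $200\ell Y$. So $U$ extends analytically to $\operatorname{Re}t>0$, with $|U|\le200\ell Y$.

By (8), $0\le U\le2\ell$ on $[t_1,\infty)$. By (9), Markov's inequality for $\|e\|^2$, and $\xi_{t_0}\sim\nu$,
$$U(t_0)\ge H^2\Big(\tfrac14-e^{-cN}-Y\zeta-\tfrac1{100}\Big)\ge H^2/5.$$

*Step 4: harmonic measure.* On $\{\operatorname{Re}t>0\}\setminus[t_1,\infty)$, the function $\frac2\pi\operatorname{Re}\arccos(t/t_1)$ is bounded and harmonic. Its boundary values are $1$ on the imaginary axis and $0$ on the slit. Hence
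$$\log\frac{|U(t)|}{2\ell}-\log(100Y)\cdot\tfrac2\pi\operatorname{Re}\arccos(t/t_1)$$
is subharmonic, is bounded above, and has nonpositive upper limits at all finite boundary points. By the extended maximum principle [23], such a function is nonpositive. At $t=t_0$ this gives $H^2\le10\ell(100Y)^\chi$. Substituting $H=\Gamma/(2\ell)$ and using $\chi\le1$ proves the lemma. ∎

The adversary needs separated patterns that can imitate any far point through small changes in their gains.

**Lemma 5.** *Let $Z\subset\mathbb R^N$, let $f:Z\to\mathbb R^L$ be bounded, and let $m\ge1$ be an integer. There are a $1$-separated set $B\subset Z$ with $|B|\le mL$ and linear functionals $(c_b)_{b\in B}$ on $\mathbb R^L$ such that every $\xi\in Z$ with $\operatorname{dist}(\xi,B)\ge1$ satisfies*
$$f(\xi)=\sum_{b\in B}c_b(f(\xi))\,f(b),\qquad|c_b(f(\xi))|\le2/m.$$

*Proof.* First let $m=1$. Consider the $1$-separated subsets of $Z$ whose images are linearly independent. Among those of maximum size, choose $B$ so that the parallelepiped spanned by its images has at least half the supremal volume.

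Let $\operatorname{dist}(\xi,B)\ge1$. Then $f(\xi)$ lies in the span of $f(B)$, since otherwise $\xi$ could be added to $B$. Its coordinates are at most $2$ in absolute value, since otherwise an exchange would more than double the volume. Extend the coordinate functionals linearly to $\mathbb R^L$.

For general $m$, repeat this $m$ times, each time within the points at distance at least $1$ from all earlier choices. Average the $m$ representations. ∎

*Proof of Theorem 2(b).* Put $q=\tau/(16RL)$ and $m_j=\lfloor Kq^j\rfloor$. We may assume $Kq^{R+3}\ge1$. Then $m_j\ge Kq^j/2$ and $m_{j+1}/m_j\le2q$ for $j\le R$.

Fix a typical $x$. We answer the decoder round by round. After round $j$ we have a $1$-separated set $B_j\subset Z_0$, and we let $Z_j$ be the set of points of $Z_0$ at distance at least $1$ from $B_j$. We also have a linear map and a weight vector
$$\Pi_jy=y-\sum_{b\in B_j}\kappa_b^j(y)\varphi(b),\qquad T^{(j)}=\sum_{b\in B_j}a_b^j\varphi(b),$$
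with the following properties.

1. For $\xi\in Z_j$, every read made so far vanishes on $\Pi_j\varphi(\xi)$, and $|\kappa_b^j(\varphi(\xi))|\le2/m_j$.
2. The vector $T^{(j)}$ agrees with all answers given so far, and $|a_b^j-(1-\tau/2)|\le j\tau/(4R)$.

Start with $B_0=\emptyset$. Suppose that the decoder next asks for $\Psi_{j+1}:\mathbb R^Y\to\mathbb R^L$. Apply Lemma 5 to $f=\Psi_{j+1}\Pi_j\varphi$ on $Z_j$ with $m=m_{j+1}$, obtaining a set $B'$. Put $B_{j+1}=B_j\cup B'$ and
$$\Pi_{j+1}y=\Pi_jy-\sum_{b\in B'}c_b(\Psi_{j+1}\Pi_jy)\,\Pi_j\varphi(b),$$
$$T^{(j+1)}=T^{(j)}+\big(1-\tfrac\tau2\big)\sum_{b\in B'}\Pi_j\varphi(b).$$
Answer with $\Psi_{j+1}T^{(j+1)}$.

We check the two properties. Since $B'\subset Z_j$, the earlier reads vanish on every $\Pi_j\varphi(b)$ with $b\in B'$. The earlier answers are therefore unchanged, and the earlier reads vanish on $\Pi_{j+1}\varphi(\xi)$ for $\xi\in Z_{j+1}$. The new reads vanish there by Lemma 5.

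The coefficients of the new points are at most $2/m_{j+1}$. Those of the old points are at most $(1+2L)\cdot2/m_j\le2/m_{j+1}$. The new gains equal $1-\tau/2$, and each old gain changes by at most $Lm_{j+1}\cdot2/m_j\le\tau/(4R)$. This completes the induction.

After round $R$, the decoder outputs some $v$, and $|B_R|\le2LKq<K$. Let $\Psi$ collect all $\ell=RL$ reads, and put $\Gamma=\tau m_R/8$. Suppose that
$$\Psi\varphi(\xi)\in\Gamma\operatorname{aconv}\Psi\varphi(Z_R).\tag{10}$$
By property 1, $\Psi\varphi(\xi)=\sum_{b\in B_R}\gamma_b\Psi\varphi(b)$ with $|\gamma_b|\le2\Gamma/m_R=\tau/4$. Store $\xi$ with gain $1$ and each $b$ with gain $a_b^R-\gamma_b\in[1-\tau,1]$. These weights reproduce every answer, so the decoder again outputs $v$.

If $\xi$ also satisfies the conclusions of Lemma 3(2), this is a legal instance, so $\langle v,\xi-x\rangle>0$. By Lemma 3(3), condition (10) holds for $\xi=\xi_{t_0}$ with probability at most $0.51+\zeta$.

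By Lemma 3(1), we can now apply Lemma 4 with $Z=Z_R$. Since $\Gamma\ge\ell Kq^{R+1}$,
$$Y^\chi\ge\frac{K^2q^{2R+2}}{4000\,\ell}\ge\big(Kq^{R+3}\big)^2.$$
For small $\eta$ we have $2/\chi\ge\alpha(r)-\varepsilon$. ∎

*Proof of Theorem 2(a).* Since $Q'>0$, condition (2) says that $\langle\nabla\psi(x)^\top T,\xi-x\rangle>0$, which is linear in $T$. It holds for every subset of $\Xi$ that contains $\xi$. By convexity, it holds when $\xi$ has gain $1$ and the other gains are anywhere in $[0,1]$.

These are the only instances used in the proof of (b) with $\tau=1$. The $N$ components of $\nabla\psi(x)^\top T$ along our subspace form a $(1,N)$-decoder. Applying that proof with $\varepsilon/2$ gives
$$Y\ge\big(K/(16N)^4\big)^{\alpha(r)-\varepsilon/2}\ge K^{\alpha(r)-\varepsilon}.\qquad∎$$

### B.3 Details for Theorem 3

*Proof of (a).* Take $n=\lceil(\frac12+2\eta)\log K/\theta_0\rceil$ and $J=\lceil K^{5\eta}D\log(D\Lambda)\rceil$. Fix features satisfying Lemma 1. The bounds on $J$ and $Y$ hold for small $\eta$.

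Let $F=-\nabla E$. Its mean over the gains is $\bar F(x)=\sum_\mu\nabla(\hat h\hat k)(x-\xi^\mu)$. For $\|x\|\le2\Lambda$, put
$$S(x)=K+\sum_\mu h(d_\mu)^2.$$
By (5), (6) and Lemma 1, the values and $x$-gradients of $h,k,\hat h,\hat k$ for pattern $\mu$ are at most $Cn^2(1+|h(d_\mu)|)$. In particular, $\|\nabla\log S\|\le Cn^2$.

In any fixed direction, each channel contributes a sum of two products of centered Gaussians, each of variance at most $Cn^4S$. Its subexponential norm is therefore at most $Cn^4S$. By Bernstein's inequality, that component of $F-\bar F$ exceeds $K^{-2\eta}S$ with probability at most $2\exp(-cJK^{-4\eta}n^{-8})$.

Except with probability $e^{-cJK}$, we have $\sum_{j,\mu}a_{j\mu}^2\le2JK$. Then $F$ and $\bar F$ are $(KD)^C$-Lipschitz by Lemma 1. A union bound over nets of points and directions, of logarithmic size $CD\log(KD\Lambda)$, gives
$$\|F-\bar F\|\le CK^{-2\eta}S\qquad\text{for all }\|x\|\le2\Lambda,$$
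with probability at least $1-e^{-K^c}$.

Now let $K^{-\eta}\le\varrho=\|x-\xi\|\le r$. Define $F_0$ and $W$ as in Lemma 2, with $p=2$ and unit gains. Note that $k_2=hk$. We have $W\ge K^{1+4\eta}/16$ and $S\le W+2K\le2W$. The feature errors and the far patterns together give
$$\|\bar F-F_0\|\le Cn^4\sum_\mu(1+|h(d_\mu)|)\le Cn^4\sqrt{KS}\le Cn^4K^{-2\eta}W.$$
Thus $\|F-F_0\|\le\eta\varrho W/2$ for large $K$, and Lemma 2 gives (2). ∎

*Proof of (b).* Use the setting of §B.2, and assume $K\ge10^8JL^5$, since otherwise the bound is trivial. Fix a typical $x$, and let $\Psi$ be the decoder's reads. Apply Lemma 5 to $f=\Psi\varphi$ on $Z_0$, with $m=\lfloor(K-1)/L\rfloor\ge K/(2L)$. Let $B$ be the resulting set, and let $Z$ consist of the points of $Z_0$ at distance at least $1$ from it. Put $\Gamma=\sqrt{m/(JL)}/100$.

If $f(\xi)\in\Gamma\operatorname{aconv}f(Z)$, then $f(\xi)=\sum_b\gamma_bf(b)$ with $\|\gamma\|_2\le2\Gamma\sqrt{L/m}$. When $B\cup\{\xi\}$ is stored, channel $j$ returns
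$$\sum_{b\in B}(a_{jb}+a_{j\xi}\gamma_b)f(b).$$
Shifting a standard Gaussian vector by $y$ changes its law by at most $\|y\|/2$ in total variation. Conditioning on the gains of $\xi$, we see that the answers are within total variation $\sqrt J\,\|\gamma\|_2/2\le0.01$ of the answers for $B$ alone.

Let $v$ be the random output for $B$ alone. If $\xi$ also satisfies the conclusions of Lemma 3(2), then $\Pr(\langle v,\xi-x\rangle>0)\ge0.74$. Averaging over $\xi=\xi_{t_0}$ and using Lemma 3(3),
$$\Pr\big(f(\xi_{t_0})\in\Gamma\operatorname{aconv}f(Z)\mid x\big)\le\frac{0.51}{0.74}+\zeta<\frac34.$$
Lemmas 3(1) and 4 now give $Y^\chi\ge\Gamma^2/(4000L^3)\ge K/(10^8JL^5)$. ∎

### B.4 Details for Proposition 1

*Proof.* Put the query at $0$ and its pattern at $ru$, where $u$ is a unit vector. Up to a common positive factor, a pattern at $v$ exerts the force
$$p(v)=\frac1M\sum_{i=1}^M\langle\omega_i,u\rangle\sin\langle\omega_i,v\rangle$$
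along $u$. Condition (2) requires $p(ru)+\sum_\mu p(v_\mu)>0$, where the $v_\mu$ are the other patterns.

We have $\mathbb Ep(v)=\beta\langle v,u\rangle e^{-\beta\|v\|^2/2}$. For $\|v\|\le2$, the variance of $p(v)$ is at most $C\sigma^2$, where $\sigma^2=\beta\min(\beta,1)/M$. Write $p_0=\beta re^{-\beta r^2/2}$. By (A), there are $K-1$ unit vectors $e_\mu\perp u$ whose pairwise inner products are at most $\eta$ in absolute value.

*The signal must exceed the feature noise.* Uniformly in $\beta$, we have $\sin^2\langle\omega,e_\mu\rangle\ge c\min(\beta,1)$ with probability at least $0.99$. By Markov's inequality, this holds for at least half of the frequencies with probability at least $0.98$.

Given the components of the frequencies orthogonal to $u$, the variable $p(e_\mu)$ is centered Gaussian with variance $\beta M^{-2}\sum_i\sin^2\langle\omega_i,e_\mu\rangle$. Hence $\Pr(|p(e_\mu)|\ge c\sigma)\ge0.97$. With probability at least $0.94$, this bound holds for at least half of the indices $\mu$.

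Since $p$ is odd, we can choose $v_\mu=\pm e_\mu$ so that $p(v_\mu)\le0$. Together with $ru$, these points form a pattern set. By Chebyshev's inequality, $p(ru)\le p_0+C\sigma$ with probability at least $0.94$. These two events intersect the event that the network succeeds, so
$$p_0\ge cK\sigma.\tag{11}$$

*The temperature must be low.* Now take
$$v_\mu=-\Big(\frac1{\sqrt2}-r\Big)u+\frac{e_\mu}{\sqrt{2(1-\eta)}}.$$
Together with $ru$, these points again form a pattern set. Their common squared norm $d_*$ satisfies $d_*-r^2\to1-\sqrt2\,r$ as $\eta\to0$.

The total force has standard deviation at most $CK\sigma\le Cp_0$, by (11), and is positive with probability at least $1/2$. By Chebyshev's inequality its mean is at least $-Cp_0$. Therefore
$$K\beta e^{-\beta d_*/2}\le Cp_0,\qquad\text{that is,}\qquad\beta\ge\frac{2\log K-C}{d_*-r^2}.$$
In particular $\beta\ge1/r^2$, and in this range $e^{\beta r^2}/\beta$ is increasing. Inequality (11) becomes
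$$M\ge\frac{cK^2e^{\beta r^2}}{\beta}\ge\frac{c\,K^{2+2r^2/(d_*-r^2)}}{\log K},$$
which proves the claim for small $\eta$. ∎
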